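\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Adaptive Primal-Dual Splitting for Semidefinite Programming\\ Needs No Summability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lan and Ye proved that adaptive Primal-Dual Hybrid Gradient (PDHG) solves a semidefinite program (SDP) when the stepsizes have summable increments and obey two coupling identities. This paper removes both requirements. On every SDP with a KKT point, PDHG converges whenever its parameters converge, however slowly, to an admissible limit. It even converges when they switch arbitrarily forever inside a small window that depends on the problem but not on the starting point. No Slater condition, strict complementarity, uniqueness or boundedness is assumed. The proof combines a semialgebraic inequality for the semidefinite cone with a decomposition of the trajectory into a tree of bounded depth. Consequences include last-iterate rates whose order is unaffected by slowly settling stepsizes, and a safeguard that makes any stepsize heuristic convergent while tightening only finitely many times.
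\end{abstract}

\section{Introduction}

Semidefinite programming underlies many convex relaxations in combinatorial optimization, control and machine learning. Large instances are usually handled by first-order splitting methods, notably the Alternating Direction Method of Multipliers (ADMM) \cite{wgy} and PDHG \cite{cp}. Their speed depends heavily on the ratio between the primal and dual stepsizes, so implementations change this ratio as they run. Each change alters the metric in which the method is nonexpansive.

The standard remedy is to make the changes summable. This is the approach taken for ADMM \cite{hyw}, residual-balancing and stochastic PDHG \cite{gold,cdest}, variable metric methods \cite{cv}, non-stationary Douglas--Rachford splitting (DRS) \cite{ltd}, and relocated fixed-point iterations \cite{abdt}. Using \cite{ltd} and the link between PDHG and DRS \cite{ov}, Wang, Lan and Ye \cite[Theorem 2.1]{wly} showed that PDHG for SDP, with primal stepsize $\alpha_k$, dual stepsize $\beta_k$ and extrapolation $\theta_k$, converges if
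\begin{equation}\label{eq:wly}
0<\alpha_{\min}<\alpha_k<\alpha_{\max},\qquad \sum_k|\alpha_{k+1}-\alpha_k|<\infty,\qquad \theta_k=\frac{\alpha_k}{\alpha_{k-1}},\qquad \alpha_k\beta_k=R<\frac1{\norm{\A}^2}.
\end{equation}

Less is known without summability. The basic linesearch of \cite{mp} keeps the stepsize ratio fixed. Xiao and Razaviyayn \cite{xr} allow non-summable penalty changes in ADMM, but they assume bounded iterates and bound only the best residual. As for rates, the linear convergence theorem of \cite{ast} asks for an error bound and for stepsizes that themselves converge linearly. The recent local linear rates for SDP \cite{dly,jiang} concern constant stepsizes, and \cite{jiang} shows that a linear error bound can fail for SDP.

We show that for SDP the summability condition can be dropped, with no regularity assumption in its place. It suffices that $(\alpha_k,\beta_k,\theta_k)$ eventually stay near a point of the region
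\begin{equation}\label{eq:region}
\mathcal R=\Big\{(\alpha,\beta,\theta):\ \alpha,\beta>0,\quad \theta>\tfrac12,\quad \alpha\beta\norm{\A}^2<\tfrac{4}{1+2\theta}\Big\}
\end{equation}
(Theorem~\ref{thm:main}). For constant parameters, convergence in $\mathcal R$ is due to Banert, Upadhyaya and Giselsson \cite{bug}. The new ingredient is Lemma~\ref{lem:path}. It bounds the total energy exchanged between the primal and dual variables, with a constant independent of the number of iterations. From it we also obtain rates (Theorem~\ref{thm:rate}), a result for ADMM (Corollary~\ref{cor:admm}) and a tuning-free method whose adaptivity never dies out (Theorem~\ref{thm:free}). Unlike the argument of \cite{wly}, ours relies on finite dimension and semialgebraic data, and we make no claim for general convex problems.

\section{Algorithms and Convergence}

\subsection{Notation}

Let $\mathbb S^n$ be the symmetric matrices with the trace inner product, $\mathbb S^n_+$ the semidefinite cone, and $\A:\mathbb S^n\to\mathbb R^m$ a linear map with adjoint $\A^T$. We consider
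\begin{equation}\label{eq:sdp}
\min_X\ \ip CX\quad\text{s.t.}\quad \A X=b,\quad X\succeq0 .
\end{equation}
A pair $(X^*,y^*)$ is a \emph{KKT point} if
\[
\A X^*=b,\qquad X^*\succeq0,\qquad S^*:=C+\A^Ty^*\succeq0,\qquad \ip{X^*}{S^*}=0.
\]
The set $Z^*$ of KKT points is the zero set of $F(X,y)=(C+\A^Ty+N_{\mathbb S^n_+}(X),\,b-\A X)$, where $N$ denotes the normal cone. \emph{Our only assumption on \eqref{eq:sdp} is $Z^*\neq\emptyset$}, which the conclusion of \cite[Theorem 2.1]{wly} also requires. We write $z^k=(X^k,y^k)$ and $\pi_k=(\alpha_k,\beta_k,\theta_k)$. The support function of a set $Q$ is $h_Q$, and $\avg_J$ is the arithmetic mean over $k\in J$.

\subsection{Adaptive PDHG without summability}

We study the generic method of \cite{wly}. Its parameters may depend on the iterates in any way.

\begin{algorithm}[H]
\caption{Generic adaptive PDHG for SDP}\label{alg:gen}
\begin{algorithmic}
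\STATE \textbf{Input:} $X^0\in\mathbb S^n$, $y^0\in\mathbb R^m$
\FOR{$k=0,1,2,\dots$}
\STATE choose $\alpha_k,\beta_k,\theta_k>0$
\STATE $X^{k+1}\leftarrow\Proj_{\mathbb S^n_+}\big(X^k-\alpha_k(\A^Ty^k+C)\big)$
\STATE $y^{k+1}\leftarrow y^k+\beta_k\big(\A(X^{k+1}+\theta_k(X^{k+1}-X^k))-b\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\pi\in\mathcal R$ there is $\eps>0$, depending only on $\pi$ and $(\A,b,C)$, with the following property. If $\norm{\pi_k-\pi}_\infty\le\eps$ for all large $k$, then from any starting point Algorithm~\ref{alg:gen} converges to a KKT point, and $\sum_k\norm{z^{k+1}-z^k}^2<\infty$. In particular, this holds whenever $\pi_k$ converges to a point of $\mathcal R$.
\end{theorem}

Under \eqref{eq:wly}, $\alpha_k$ has a limit $\alpha>0$ and $\pi_k\to(\alpha,R/\alpha,1)\in\mathcal R$. Thus Theorem~\ref{thm:main} contains \cite[Theorem 2.1]{wly}. It also drops both coupling identities and raises the bound on $R$ to $4/(3\norm\A^2)$. It covers, for instance, $\alpha_k=1+(-1)^k/\log(k+3)$, whose increments lie in no $\ell^p$ with $p<\infty$, as well as sequences whose increments do not tend to zero.

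To state rates, say that an \emph{error bound of order $\kappa\in(0,1]$} holds at $z^*\in Z^*$ if
\[
\dist(z,Z^*)\le c\,\dist(0,F(z))^\kappa\qquad\text{for some $c$ and all $z$ near $z^*$}.
\]
Every SDP has one of some order. Indeed, the continuous semialgebraic function $\norm{X-\Proj_{\mathbb S^n_+}(X-C-\A^Ty)}+\norm{\A X-b}$ vanishes exactly on $Z^*$ and is at most $2\dist(0,F(z))$, so the \L ojasiewicz inequality \cite[Corollary 2.6.7]{bcr} applies. If $\A$ is surjective and $z^*$ is strictly complementary, one can take $\kappa=1$ \cite{dly,jiang}.

\begin{theorem}\label{thm:rate}
Let $\pi_k\to\pi\in\mathcal R$, let $z^*=(X^*,y^*)$ be the limit of Algorithm~\ref{alg:gen}, and let an error bound of order $\kappa$ hold at $z^*$.
\begin{enumerate}
\item[(a)] If $\kappa<1$, then $\norm{z^k-z^*}=O(k^{-\kappa/(2-2\kappa)})$. If $\kappa=1$, then $z^k\to z^*$ R-linearly.
\item[(b)] The weights $\nu_k=\beta_{k-1}(1+\theta_{k-1})-\beta_k\theta_k$ are positive from some index $k_0$ on. The $\nu$-weighted mean $\bar X^N$ of $X^{k_0},\dots,X^N$ satisfies $\norm{\A\bar X^N-b}+|\ip C{\bar X^N-X^*}|=O(1/N)$.
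\end{enumerate}
\end{theorem}

The rates in (a) are the ones this error bound gives for a fixed averaged operator \cite{blt}. Their order is not affected by how slowly the stepsizes converge.

Theorem~\ref{thm:main} also applies to the ADMM of \cite{wgy}, which for surjective $\A$ and penalties $t_k>0$ reads
\begin{align*}
y^k&=(\A\A^T)^{-1}\big(\A(S^k-C)+(\A X^k-b)/t_k\big),\\
S^{k+1}&=\Proj_{\mathbb S^n_+}(C+\A^Ty^k-X^k/t_k),\qquad X^{k+1}=X^k+t_k(S^{k+1}-C-\A^Ty^k).
\end{align*}

\begin{corollary}\label{cor:admm}
If $t_k\to t\in(0,\infty)$, the ADMM iterates $(X^k,y^k)$ converge to a KKT point.
\end{corollary}

\begin{proof}
After multiplying the constraints by $(\A\A^T)^{-1/2}$ we may assume $\A\A^T=I$. Moreau's decomposition gives $X^{k+1}=\Proj_{\mathbb S^n_+}(X^k-t_k(C+\A^Ty^k))$. Eliminating $S^{k+1}$ gives $y^{k+1}=y^k+\A(X^{k+1}-X^k)/t_k+(\A X^{k+1}-b)/t_{k+1}$. This is Algorithm~\ref{alg:gen} with $\pi_k=(t_k,1/t_{k+1},t_{k+1}/t_k)\to(t,1/t,1)\in\mathcal R$.
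\end{proof}

\subsection{A tuning-free method with lasting adaptivity}

The rules in \cite{gold,wly} secure summability by damping the stepsize updates geometrically, so they eventually stop adapting. Algorithm~\ref{alg:free} has no such damping. It accepts any heuristic, such as residual balancing \cite{gold} or the norm ratio of \cite{ltd}, and narrows the allowed range only when the iterates fail a weak Cauchy test.

\begin{algorithm}[H]
\caption{PDHG with a self-triggered safeguard}\label{alg:free}
\begin{algorithmic}
\STATE \textbf{Input:} $z^1$ and $R>0$ with $R\norm\A^2<4/3$. Set $[\underline\alpha,\overline\alpha]=[10^{-5},10^5]$ and $B=1$.
\FOR{$k=1,2,\dots$}
\STATE choose any $\alpha_k\in[\underline\alpha,\overline\alpha]$, and set $\beta_k\leftarrow R/\alpha_k$, $\theta_k\leftarrow1$, $j\leftarrow\lfloor\log_2k\rfloor$
\STATE compute $z^{k+1}$ as in Algorithm~\ref{alg:gen}
\IF{$(j+1)^2\norm{z^{k+1}-z^{2^j}}>B$}
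\STATE $B\leftarrow2B$, \quad $\underline\alpha\leftarrow\sqrt{\underline\alpha\,\alpha_k}$, \quad $\overline\alpha\leftarrow\sqrt{\overline\alpha\,\alpha_k}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
However the $\alpha_k$ are chosen, Algorithm~\ref{alg:free} narrows its interval only finitely many times and converges to a KKT point. The stepsize thus remains free forever in an interval of positive length.
\end{theorem}

\section{Examples and Discussion}

Two features of Theorem~\ref{thm:main} cannot be improved. Both appear in the scalar problem
\begin{equation}\label{eq:toy}
\min\ 0\quad\text{s.t.}\quad \phi X=\phi,\quad X\ge0\qquad(\phi>0),
\end{equation}
whose only KKT point is $(1,0)$. Whenever $X^{k+1}>0$, the iteration multiplies $(X^k-1,y^k)$ by
\begin{equation}\label{eq:mat}
\begin{pmatrix}1&-\alpha_k\phi\\ \beta_k\phi&1-(1+\theta_k)\alpha_k\beta_k\phi^2\end{pmatrix}.
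\end{equation}
First, for constant parameters with $\alpha\beta\phi^2=4/(1+2\theta)$, this matrix has eigenvalue $-1$ and the method can cycle. So the bound in \eqref{eq:region} is tight, as is known from \cite{bug}. Second, the window must depend on the problem, even if every condition in \eqref{eq:wly} except summability is kept.

\begin{proposition}\label{prop:sharp}
For every $q\in(1,2]$ there are $\phi\in(0,1)$, a starting point, and stepsizes $\alpha_k\in\{q,1/q\}$, $\beta_k=1/\alpha_k$, $\theta_k=\alpha_k/\alpha_{k-1}$ for which Algorithm~\ref{alg:gen} does not converge on \eqref{eq:toy}.
\end{proposition}

Our proof gives no formula for $\eps$, but neither convergent stepsizes nor Algorithm~\ref{alg:free} require its value. The results concern exact projections, and we have not tested Algorithm~\ref{alg:free} numerically.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

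We measure all iterates in the fixed metric attached to $\pi$; a fixed reference metric is also used in \cite{xr}. Step 2 is a perturbed form of the known constant-stepsize descent estimate (cf.\ \cite{bug,jiang}), and Step 4 is a quasi-Fej\'er argument as in \cite{cv}. Step 3 rests on Lemma~\ref{lem:path}, which is proved afterwards.

\paragraph{Step 1: normalization.}
Let $\pi=(\alpha,\beta,\theta)$. Replacing $(C,\A,b,y)$ by $(\alpha C,\sqrt{\alpha\beta}\A,\sqrt{\alpha\beta}\,b,\sqrt{\alpha/\beta}\,y)$ turns the stepsizes into $\alpha_k/\alpha$ and $\beta_k/\beta$. So we may assume $\pi=(1,1,\theta)$ and $\norm\A^2<4/(1+2\theta)<2$. After discarding finitely many iterations, $\norm{\pi_k-\pi}_\infty\le\eps$ for all $k\ge0$. Put
\[
v_k=\A X^k-b,\qquad \hat y^k=y^k-\beta_k\theta_kv_k,
\]
and for $k\ge1$ put $\mu_k=\alpha_{k-1}$, $\nu_k=\beta_{k-1}(1+\theta_{k-1})-\beta_k\theta_k$ and
\[
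u_k=(X^k-X^{k-1})/\mu_k,\qquad S^k=C+\A^Ty^{k-1}+u_k,\qquad e_k=y^{k-1}-\hat y^k .
\]
Both $\mu_k$ and $\nu_k$ are $1+O(\eps)$, and we take $\eps$ so small that they lie in $[\frac12,2]$. By Moreau's decomposition, $X^k,S^k\succeq0$ and $\ip{X^k}{S^k}=0$. The updates give
\begin{equation}\label{eq:rel}
\hat y^k-\hat y^{k-1}=\nu_kv_k,\qquad e_k=\beta_{k-1}\theta_{k-1}v_{k-1}-\nu_kv_k,\qquad v_k-v_{k-1}=\mu_k\A u_k .
\end{equation}
Hence $g_k=(u_k,v_k)$ and $r_k=(u_k,v_k,e_k)$ have comparable norms.

Fix a KKT point $(X^*,y^*)$ and define
\begin{gather*}
w_k=(x_k,\eta_k)=(X^k-X^*,\hat y^k-y^*),\qquad \Delta_k=w_k-w_{k-1}=(\mu_ku_k,\nu_kv_k),\\
D_k=\ip{X^k}{S^*}+\ip{X^*}{S^k}\ge0,\qquad G_k=D_k+\norm{r_k}^2,\qquad M_k=|\ip{x_k}{u_k}|+|\ip{\eta_k}{v_k}|.
\end{gather*}

\paragraph{Step 2: perturbed descent.}
In this step all constants depend only on $\A$ and $\theta$, not on the KKT point. We have $v_k=\A x_k$, $S^k-S^*=u_k+\A^T(\eta_k+e_k)$ and $\ip{x_k}{S^k-S^*}=-D_k$. Therefore
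\begin{equation}\label{eq:wd}
\ip{w_k}{\Delta_k}=-D_k-\ip{v_k}{e_k}+O(\eps M_k).
\end{equation}
Let $U_k=\frac12\norm{w_k}^2-\frac14\norm{v_k}^2$, which is comparable to $\norm{w_k}^2$ because $\norm\A^2<2$. By \eqref{eq:rel} and \eqref{eq:wd},
\begin{align*}
U_{k-1}-U_k&=-\ip{w_k}{\Delta_k}+\tfrac12\norm{\Delta_k}^2+\tfrac14\norm{v_k}^2-\tfrac14\norm{v_{k-1}}^2\\
&=D_k+\tfrac12\norm{u_k}^2+\theta\ip{v_k}{v_{k-1}}-\tfrac14\norm{v_k}^2-\tfrac14\norm{v_{k-1}}^2+O\big(\eps M_k+\eps\norm{g_k}^2\big)\\
&=D_k+\tfrac12\norm{u_k}^2-\tfrac{2\theta+1}8\norm{\A u_k}^2+\tfrac{2\theta-1}8\norm{v_k+v_{k-1}}^2+O\big(\eps M_k+\eps\norm{g_k}^2\big).
\end{align*}
Since $\pi\in\mathcal R$ and $2v_k=(v_k+v_{k-1})+\mu_k\A u_k$, the three quadratic terms together dominate a positive multiple of $\norm{g_k}^2$. So there are $c_0,c_1>0$ such that, for small $\eps$,
\begin{equation}\label{eq:desc}
U_{k-1}-U_k\ge D_k+c_0\norm{r_k}^2-c_1\eps M_k,\qquad |\ip{w_k}{\Delta_k}|\le G_k+c_1\eps M_k .
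\end{equation}

\paragraph{Step 3: absorbing the perturbation.}
Identity \eqref{eq:wd} controls only the sum of the two inner products in $M_k$. The next lemma controls them separately.

\begin{lemma}\label{lem:path}
There is $\Gamma$, depending only on $\A,X^*,S^*$, such that if all $\mu_k,\nu_k$ lie in $[\frac12,2]$, then for $1\le k_0\le k_1$,
\[
\sum_{k=k_0}^{k_1}M_k\le\Gamma\Big(\norm{w_{k_1}}^2+\sum_{k=k_0}^{k_1}\big(|\ip{w_k}{\Delta_k}|+G_k\big)\Big).
\]
\end{lemma}

If $\Gamma c_1\eps\le\frac12$, the lemma and the second part of \eqref{eq:desc} give $\sum M_k\le4\Gamma(\norm{w_{k_1}}^2+\sum G_k)$, with sums over $[k_0,k_1]$. Summing the first part of \eqref{eq:desc} then yields
\[
U_{k_1}+\min(1,c_0)\sum G_k\le U_{k_0-1}+4\Gamma c_1\eps\Big(\norm{w_{k_1}}^2+\sum G_k\Big).
\]
For $\eps$ below a threshold depending only on $\A,\theta,\Gamma$, the last term is at most half of the left side. As $k_0$ and $k_1$ are arbitrary, there is $c_2=c_2(\A,\theta,\Gamma)$ with
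\begin{equation}\label{eq:tail}
\sup_{k\ge N}\norm{w_k}^2+\sum_{k>N}(M_k+G_k)\le c_2\norm{w_N}^2\qquad(N\ge0).
\end{equation}

\paragraph{Step 4: convergence.}
Let $(X',y')$ be any KKT point, and mark the quantities built from it with primes. From $\ip{X'-X^*}{S'-S^*}=0$ we get $\ip{X'}{S^*}=\ip{X^*}{S'}=0$. It follows that
\[
\ip{X'-X^*}{u_k}=\ip{X'-X^*}{S^k},\qquad \ip{y'-y^*}{v_k}=\ip{S'-S^*}{X^k}.
\]
Hence $M_k'\le M_k+D_k+D_k'$. With $c_1\eps\le1$, inequality \eqref{eq:desc} at $(X',y')$ gives
\begin{equation}\label{eq:fejer}
U_k'\le U_{k-1}'+c_1\eps(M_k+D_k).
\end{equation}
By \eqref{eq:tail}, $(X^k,\hat y^k)$ is bounded and $r_k\to0$. Since $S^k=C+\A^T(\hat y^k+e_k)+u_k$, every cluster point is a KKT point. Take $(X',y')$ to be one. Then $U_k'\to0$ along a subsequence, and the errors in \eqref{eq:fejer} are summable, so $U_k'\to0$. As $y^k-\hat y^k\to0$, we obtain $z^k\to(X',y')$. Finally, $\norm{z^k-z^{k-1}}=O(\norm{g_k})$ is square summable by \eqref{eq:tail}. \qed

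\subsection{A semialgebraic inequality}

Fix $(X^*,S^*)$. To a quadruple $\sigma=(x,\eta,u,e)\in\mathbb S^n\times\mathbb R^m\times\mathbb S^n\times\mathbb R^m$ we attach
\begin{gather*}
v=\A x,\qquad s=u+\A^T(\eta+e),\qquad X=X^*+x,\qquad S=S^*+s,\\
w=(x,\eta),\qquad g=(u,v),\qquad r=(u,v,e),\qquad G=\ip X{S^*}+\ip{X^*}S+\norm r^2,
\end{gather*}
writing $X(\sigma)$, $G(\sigma)$ and so on when needed. We call $\sigma$ a \emph{state} if $X,S\succeq0$. Each $\sigma_k=(x_k,\eta_k,u_k,e_k)$ is a state. Any two states satisfy
\begin{equation}\label{eq:pair}
\ip X{S'}-\ip X{S^*}-\ip{X^*}{S'}=\ip x{s'}=\ip x{u'}+\ip v{\eta'}+\ip v{e'}.
\end{equation}
We write $\sigma\preceq K\sigma'$ to mean $X\preceq KX'$ and $S\preceq KS'$.

Let $d=\dim(\mathbb S^n\times\mathbb R^m)$ and $\Lambda=9d$. Given states $p_1,p_2,\dots$, put $Q_0=\{0\}$ and
\begin{equation}\label{eq:Q}
Q_j=\Big\{\Big(\sum_{i\le j}\gamma_i\,x(p_i),\ \sum_{i\le j}\gamma_i'\,\eta(p_i)\Big):\ |\gamma_i|,|\gamma_i'|\le\Lambda^{j+1-i}\Big\}.
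\end{equation}
This is a product of two symmetric compact convex sets. It contains $\Lambda Q_{j-1}$ and $\Lambda(Q_{j-1}\pm w(p_j))$, and
\[
h_{Q_j}(u,v)=\sum_{i\le j}\Lambda^{j+1-i}\big(|\ip{x(p_i)}u|+|\ip{\eta(p_i)}v|\big).
\]
A \emph{chain of length $\ell$} consists of states $\bar\sigma_j,p_j$ and numbers $K_j\ge1$, $W_j\ge0$, for $1\le j\le\ell$, such that
\begin{enumerate}
\item[(C1)] $p_j\preceq27n\,\bar\sigma_j$;
\item[(C2)] $\bar\sigma_j\preceq K_j\bar\sigma_{j-1}$ and $W_j\ge K_jW_{j-1}$ if $j\ge2$;
\item[(C3)] $W_j\ge G(\bar\sigma_j)+G(p_j)+\dist(w(\bar\sigma_j),Q_{j-1})\,\norm{g(\bar\sigma_j)}$.
\end{enumerate}

\begin{lemma}\label{lem:chain}
For each $\ell\ge1$ there is $\Gamma_\ell$, depending only on $\ell,\A,X^*,S^*$, such that for every chain of length $\ell$, every $K\ge1$ and every state $\sigma\preceq K\bar\sigma_\ell$,
\[
h_{Q_\ell}(g(\sigma))\le\Gamma_\ell\big(KW_\ell+G(\sigma)\big).
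\]
\end{lemma}

\begin{proof}
We argue along arcs, as in classical proofs of \L ojasiewicz inequalities. Two standard facts are used \cite{bcr,vdd}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ is given for small $t$ by a convergent Puiseux series with finitely many negative powers.

Suppose the lemma fails. Then for every $t>0$ there are a chain, $K$ and $\sigma$ as in the statement with
\begin{equation}\label{eq:bad}
t\,h_{Q_\ell}(g(\sigma))>KW_\ell+G(\sigma).
\end{equation}
Add to these data, for each $j$, coefficients $\gamma_i,\gamma_i'$ of the point of $Q_{j-1}$ nearest to $w(\bar\sigma_j)$. All conditions are semialgebraic. After substituting $t=\tau^q$ for a suitable positive integer $q$, we may therefore take all data to be \emph{arcs}. By this we mean convergent Laurent series $P(\tau)=\sum_{i\ge i_0}P_i\tau^i$, considered for small $\tau>0$. Let $\ord P$ be the least $i$ with $P_i\ne0$, and $\ord0=\infty$.

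For vector arcs $P,P'$ and a scalar arc $V\ge0$, write $[P,P']\lesssim V$ if
\[
\ip{P(\lambda\tau)}{P'(\tau)}=O(V(\tau))\quad\text{as }\tau\downarrow0,\quad\text{for each fixed }\lambda\in(0,1].
\]
The coefficient of $\tau^l$ on the left is $\sum_{i+j=l}\lambda^i\ip{P_i}{P_j'}$, a Laurent polynomial in $\lambda$. Hence
\begin{equation}\label{eq:coef}
[P,P']\lesssim V\iff\ip{P_i}{P_j'}=0\ \text{ whenever }i+j<\ord V .
\end{equation}
Every arc satisfies $\norm{P(\lambda\tau)}=O(\norm{P(\tau)})$. So the relation holds if $\norm P\norm{P'}=O(V)$, and it is preserved under linear combinations, in either argument, whose coefficients are bounded arcs.

\emph{Separation.} We claim that if $\sigma,\sigma'$ are arcs of states with $G+G'=O(V)$, then
\begin{equation}\label{eq:sep}
[X,S']\lesssim V\iff[x,u']\lesssim V\ \text{ and }\ [v,\eta']\lesssim V .
\end{equation}
The scalar arcs $\ip X{S^*}$, $\ip{X^*}{S'}$ and $\norm r\norm{r'}$ are $O(V)$. By \eqref{eq:pair}, the left side of \eqref{eq:sep} is thus equivalent to $[x,s']\lesssim V$, and it follows from the right side. Conversely, assume $[x,s']\lesssim V$ and let $i+j<\ord V$. The Laurent coefficients satisfy
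\[
0=\ip{x_i}{s_j'}=\ip{x_i}{u_j'}+\ip{v_i}{\eta_j'}+\ip{v_i}{e_j'}.
\]
Since $i+j<\ord r+\ord r'$, either $r_i=0$ or $r_j'=0$. In both cases two of the three terms vanish, so the third does too. Now \eqref{eq:coef} proves \eqref{eq:sep}.

\emph{Induction along the chain.} Consider the following statements.
\begin{enumerate}
\item[$(A_j)$] $[X(\bar\sigma_j),S(\bar\sigma_j)]\lesssim W_j$.
\item[$(B_j)$] Let $\tilde K\ge1$ be an arc, let $\tilde\sigma\preceq\tilde K\bar\sigma_j$ be an arc of states, and put $V=\tilde KW_j+G(\tilde\sigma)$. Then $[x(p_i),u(\tilde\sigma)]\lesssim V$ and $[v(\tilde\sigma),\eta(p_i)]\lesssim V$ for all $i\le j$.
\end{enumerate}

First, $(A_1),\dots,(A_j)$ imply $(B_j)$. Let $K'=\tilde KK_j\cdots K_{i+1}$. By (C2), $\tilde\sigma\preceq K'\bar\sigma_i$ and $W_i\le K'W_i\le V$. The trace inner product is monotone on $\mathbb S^n_+$, so (C1) and $(A_i)$ give
\[
0\le\ip{X(p_i)(\lambda\tau)}{S(\tilde\sigma)(\tau)}\le27nK'(\tau)\,\ip{X(\bar\sigma_i)(\lambda\tau)}{S(\bar\sigma_i)(\tau)}=O(V(\tau)).
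\]
Thus $[X(p_i),S(\tilde\sigma)]\lesssim V$, and in the same way $[X(\tilde\sigma),S(p_i)]\lesssim V$. Since $G(p_i)\le W_i\le V$, \eqref{eq:sep} yields $(B_j)$.

Second, $(A_1)$ holds and $(B_{j-1})$ implies $(A_j)$. Write $x,\eta,u,v,g$ for the components of $\bar\sigma_j$. Using the nearest point of $Q_{j-1}$,
\[
x=\sum_{i<j}\gamma_i\,x(p_i)+x^\circ,\qquad \eta=\sum_{i<j}\gamma_i'\,\eta(p_i)+\eta^\circ ,
\]
where the coefficients are bounded and $\norm{(x^\circ,\eta^\circ)}\norm g\le W_j$ by (C3). The sums are empty if $j=1$. If $j\ge2$, apply $(B_{j-1})$ with $\tilde\sigma=\bar\sigma_j$ and $\tilde K=K_j$, for which $V\le2W_j$. In either case $[x,u]\lesssim W_j$ and $[v,\eta]\lesssim W_j$, and \eqref{eq:sep} gives $(A_j)$.

So $(B_\ell)$ holds. Applied to $\sigma$ and $K$ with $\lambda=1$, it gives $h_{Q_\ell}(g(\sigma))=O(KW_\ell+G(\sigma))$. This contradicts \eqref{eq:bad}.
\end{proof}

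\subsection{Proof of Lemma~\ref{lem:path}}

We build a tree of index intervals whose branches are chains. Below, $c$ denotes constants depending only on $\A,X^*,S^*$, and $\omega_k=|\ip{w_k}{\Delta_k}|+G_k$.

\paragraph{Step 1: averages and pivots.}
For an interval $J$ of indices, define $\bar\sigma_J$ by averaging $x_k$ with weights proportional to $\nu_k$, and $(\eta_k,u_k,e_k)$ with weights proportional to $\mu_k$. Then $\bar X=X(\bar\sigma_J)$ and $\bar S=S(\bar\sigma_J)$ are weighted means of the $X^k$ and the $S^k$, so $\bar\sigma_J$ is a state. The normalized weights lie in $[1/(4|J|),4/|J|]$. By convexity and the form of $\Delta_k$,
\begin{equation}\label{eq:avg}
G(\bar\sigma_J)\le4\avg_JG_k,\qquad |J|\,\norm{g(\bar\sigma_J)}\le2\Big\lVert\sum_{k\in J}\Delta_k\Big\rVert .
\end{equation}
For $k\in J$ the range of $X^k$ lies in that of $\bar X$. Hence $X^k\preceq\tr(\bar X^+X^k)\bar X$, where $\bar X^+$ is the pseudoinverse, and the weighted mean of these traces is $\operatorname{rank}\bar X\le n$. The same holds for $S^k$. With $K_{J,k}=1+\tr(\bar X^+X^k)+\tr(\bar S^+S^k)$ we get
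\begin{equation}\label{eq:dom}
\sigma_k\preceq K_{J,k}\,\bar\sigma_J,\qquad \avg_JK_{J,k}\le9n .
\end{equation}
By Markov's inequality, some $l\in J$ has both $K_{J,l}\le27n$ and $G_l\le3\avg_JG_k$. Fix such an $l$ and call $p_J=\sigma_l$ the \emph{pivot} of $J$.

\paragraph{Step 2: the tree.}
Each node is an interval $J$ carrying a set $Q_J$ and numbers $\rho_J,W_J$. The root is $I=[k_0,k_1]$, at depth $0$, with $Q_I=\{0\}$, $\rho_I=\norm{w_{k_1}}$ and $W_I=0$.

Given a node $J$, put $\delta_k=\dist(w_k,Q_J)$ and scan $J$ from left to right, skipping indices with $\delta_k=0$. On meeting an index $a$ with $\delta_a>0$, create as a child the longest interval $J'=[a,a']\subseteq J$ on which $\delta_a/2\le\delta_k\le2\delta_a$. Then resume the scan at $a'+1$. Set
\[
\rho_{J'}=\delta_a,\qquad K_{J'}=4\avg_{J'}K_{J,k},\qquad W_{J'}=K_{J'}W_J+7\avg_{J'}G_k+4\rho_{J'}\norm{g(\bar\sigma_{J'})}.
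\]
If $I,J_1,\dots,J_j=J'$ is the path from the root, let $Q_{J'}$ be the set $Q_j$ in \eqref{eq:Q} built from $p_{J_1},\dots,p_{J_j}$.

Along any such path, the data $(\bar\sigma_{J_i},p_{J_i},K_{J_i},W_{J_i})$ form a chain. Condition (C1) holds by the choice of pivots, and (C2) follows by averaging \eqref{eq:dom} over the child. Since $Q_J$ is a product of convex sets, $\dist(w(\bar\sigma_{J'}),Q_J)\le4\rho_{J'}$. Together with \eqref{eq:avg} and the choice of pivots, this gives (C3).

\paragraph{Step 3: the depth is at most $d$.}
Along a path, abbreviate $p_j=p_{J_j}$ and $\rho_j=\rho_{J_j}$. Let
\[
f_j=w(p_j)-\Proj_{Q_{j-1}}w(p_j),\qquad \xi_j=f_j/\norm{f_j},
\]
noting that $\norm{f_j}\ge\rho_j/2>0$. Fix $i>j$ and put $H=h_{Q_{i-1}}(\xi_i)$. The vector $\xi_i$ is an outer normal to $Q_{i-1}$ at the projection of $w(p_i)$, so $H\le\ip{\xi_i}{w(p_i)}$. Since $J_i\subseteq J_j$, the point $w(p_i)$ lies within $2\rho_j$ of $Q_{j-1}\subseteq Q_{i-1}/\Lambda$. Therefore $H\le H/\Lambda+2\rho_j$, and so $H\le4\rho_j$. On the other hand, $\pm\Lambda f_j\in Q_j\subseteq Q_{i-1}$, so $\Lambda|\ip{\xi_i}{f_j}|\le H$. Thus
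\[
|\ip{\xi_i}{\xi_j}|\le8/\Lambda<1/d .
\]
A node of depth $d+1$ would give $d+1$ unit vectors whose Gram matrix is strictly diagonally dominant, hence nonsingular. This is impossible in dimension $d$.

\paragraph{Step 4: each generation costs a constant factor.}
Define
\[
E(J)=\rho_J^2+|J|W_J+\sum_{k\in J}\omega_k .
\]
Fix a node $J$ and write $h=h_{Q_J}$. Note that $h(\Delta_k)\le2h(g_k)$. Lemma~\ref{lem:chain} with $\ell\le d$ and \eqref{eq:dom} give
\begin{equation}\label{eq:H}
\sum_{k\in J}h(g_k)\le cE(J).
\end{equation}
At the root this is trivial, since $h=0$. We claim that the children $J'$ of $J$ satisfy
\begin{equation}\label{eq:gen}
\sum_{J'}E(J')\le cE(J).
\end{equation}

Consider first the terms $\rho_{J'}^2$. The function $\frac12\dist(\cdot,Q_J)^2$ has the $1$-Lipschitz gradient $w-\Proj_{Q_J}w$. So for $k-1,k\in J$,
\[
|\delta_k^2-\delta_{k-1}^2|\le2|\ip{w_k-\Proj_{Q_J}w_k}{\Delta_k}|+\norm{\Delta_k}^2\le4\omega_k+4h(g_k).
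\]
A child $[a,a']$ with $a'+1\in J$ has $|\delta_{a'+1}^2-\delta_a^2|\ge\frac34\rho_{J'}^2$ by maximality, and the ranges $(a,a'+1]$ are disjoint. At most one child contains the last index $l$ of $J$, and it has $\rho_{J'}\le2\delta_l\le4\rho_J$. The last inequality holds at the root by definition, and elsewhere because $Q_J$ contains the set of the parent of $J$. With \eqref{eq:H}, we conclude that $\sum_{J'}\rho_{J'}^2\le cE(J)$.

Consider next the terms $|J'|W_{J'}$. By \eqref{eq:dom}, $\sum_{J'}|J'|K_{J'}W_J\le36n|J|W_J$. The averages of $G_k$ contribute at most $7\sum_J\omega_k$. For the remaining part, let $J'=[a,a']$ and $\zeta=w_{a'}-w_a$. This vector lies within $4\rho_{J'}$ of $2Q_J$, so $\norm\zeta^2\le2h(\zeta)+4\rho_{J'}\norm\zeta$. Hence
\[
\norm\zeta^2\le4h(\zeta)+16\rho_{J'}^2\le8\sum_{k\in J'}h(g_k)+16\rho_{J'}^2 .
\]
Since $\sum_{k\in J'}\Delta_k=\Delta_a+\zeta$, \eqref{eq:avg} gives
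\[
|J'|\,\rho_{J'}\norm{g(\bar\sigma_{J'})}\le2\rho_{J'}\big(\norm{\Delta_a}+\norm\zeta\big)\le c\Big(\rho_{J'}^2+\sum_{k\in J'}\big(\omega_k+h(g_k)\big)\Big).
\]
Summing over the children and using \eqref{eq:H} proves \eqref{eq:gen}.

\paragraph{Step 5: conclusion.}
By Step 3 and \eqref{eq:gen}, the sum of $E(J)$ over all nodes is at most $cE(I)$. Let $k\in I$ and let $J$ be the deepest node containing $k$. The scan of $J$ skipped $k$, so $w_k\in Q_J$. Then $(\pm x_k,\pm\eta_k)\in Q_J$ for all signs, which gives $M_k\le h_{Q_J}(g_k)$. Summing \eqref{eq:H} over all nodes,
\[
\sum_{k\in I}M_k\le cE(I)=c\Big(\norm{w_{k_1}}^2+\sum_{k\in I}\omega_k\Big).
\]
This is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Use the notation of Section~\ref{sec:main}, with the limit $z^*$ as the reference KKT point. The rescaling changes only constants. Let $\eps_N=\sup_{k\ge N}\norm{\pi_k-\pi}_\infty$, which tends to zero. Then \eqref{eq:tail} holds for all large $N$, and \eqref{eq:fejer} holds for $k>N$ with $\eps_N$ in place of $\eps$. Below, $c$ is independent of $N$ and $L$.

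(a) Let $z'$ be the KKT point nearest to $(X^N,\hat y^N)$, at distance $\chi_N$. Summing \eqref{eq:fejer} over $k>N$ and using \eqref{eq:tail} gives
\[
\norm{z^*-z'}^2\le c\big(\chi_N^2+\eps_N\norm{w_N}^2\big).
\]
Since $\norm{w_N}\le\chi_N+\norm{z^*-z'}$, we get $\norm{w_N}\le c\chi_N$ for large $N$. Moreover, $-g_N\in F(X^N,y^{N-1})$, so the error bound gives $\chi_N\le c\norm{g_N}^\kappa+\norm{e_N}$. Thus $\norm{w_N}\le c\norm{r_N}^\kappa$ for large $N$.

For any integer $L\ge1$, \eqref{eq:tail} provides $l\in(N,N+L]$ with $\norm{r_l}^2\le c_2\norm{w_N}^2/L$. Applying the previous bound and \eqref{eq:tail} at the index $l$,
\[
\sup_{k\ge N+L}\norm{w_k}\le c\big(\norm{w_N}/\sqrt L\big)^\kappa .
\]
If $\kappa=1$, a fixed large $L$ makes the right side at most $\frac12\norm{w_N}$, which gives R-linear convergence. If $\kappa<1$, take $L=N$ and put $\gamma=\kappa/(2-2\kappa)$ and $a_N=N^\gamma\norm{w_N}$. Then $a_{2N}\le c\,a_N^\kappa$, so $a_N$ is bounded along a dyadic sequence. By \eqref{eq:tail}, $\norm{w_k}=O(k^{-\gamma})$. In both cases $\norm{z^k-z^*}=O(\norm{w_k})$ finishes the proof.

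(b) The weights have a positive limit. By \eqref{eq:rel}, $\A\bar X^N-b=(\hat y^N-\hat y^{k_0-1})/\sum_{k=k_0}^N\nu_k=O(1/N)$. Also $\ip C{\bar X^N-X^*}=\ip{S^*}{\bar X^N}-\ip{y^*}{\A\bar X^N-b}$, and $0\le\ip{S^*}{\bar X^N}=O(1/N)$ because $\sum_kD_k<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Suppose the interval is narrowed infinitely often. The intervals are nested and $\log(\overline\alpha/\underline\alpha)$ halves each time, so $\pi_k$ converges to some $(\alpha,R/\alpha,1)\in\mathcal R$. By Theorems~\ref{thm:main} and~\ref{thm:rate}, $\norm{z^k-z^*}=O(k^{-\gamma})$ for some $z^*$ and $\gamma>0$. The tested quantity is then $O((j+1)^22^{-\gamma j})$, hence bounded. But $B$ doubles at each narrowing, a contradiction.

So $B$ is eventually constant, and for large $j$ we have $\norm{z^k-z^{2^j}}\le B/(j+1)^2$ whenever $2^j<k\le2^{j+1}$. Hence $(z^k)$ is a Cauchy sequence. The parameters lie in a compact subset of $(0,\infty)^3$, so $z^{k+1}-z^k\to0$ forces $u_k\to0$ and $v_k\to0$. Since $-g_k\in F(X^k,y^{k-1})$ and $F$ has a closed graph, the limit is a KKT point. \qed

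\subsection{Proof of Proposition~\ref{prop:sharp}}

Start at any point other than $(1,0)$, and set $\alpha_{-1}=1$. Take $\alpha_k=1/q$ if $(X^k-1)y^k\ge0$, and $\alpha_k=q$ otherwise. For small $\phi$ the matrix \eqref{eq:mat} is invertible, so the iterates never equal $(1,0)$.

Suppose they converge. As in the preceding proof, the limit is the KKT point $(1,0)$, so \eqref{eq:mat} applies for all large $k$. Write $(X^k-1,y^k)=\varrho_k(\cos\psi_k,\sin\psi_k)$. With absolute constants in the error terms,
\begin{align*}
\psi_{k+1}-\psi_k&=\phi\big(\alpha_k^{-1}\cos^2\psi_k+\alpha_k\sin^2\psi_k\big)+O(\phi^2)\in[\phi/3,3\phi],\\
\log\varrho_{k+1}-\log\varrho_k&=\phi\,(q-q^{-1})\,|\sin\psi_k\cos\psi_k|+O(\phi^2).
\end{align*}
A full revolution takes $O(1/\phi)$ steps. At least $c/\phi$ of them have $|\sin\psi_k\cos\psi_k|\ge\frac14$, for an absolute $c>0$. Over each revolution, $\log\varrho_k$ therefore gains at least $\frac c4(q-q^{-1})-O(\phi)$, which is positive for small $\phi$. This contradicts $\varrho_k\to0$. \qed

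\end{document}
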